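\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\probl}[3]{\begin{center}\fbox{\begin{minipage}{0.96\textwidth}
\textsc{#1}\\ \textbf{Input:} #2\\ \textbf{Output:} #3
\end{minipage}}\end{center}}
\newcommand{\dist}{\mathtt{dist}}
\newcommand{\No}{\texttt{No}}
\newcommand{\kmax}{k_m}
\newcommand{\ksum}{k_s}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}

\title{A short proof of the meta-theorem for naturally diverse problems}
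\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diversity problem asks for $r$ solutions that are far apart according to a measure $\dist$.
Baste, Robin and Voge proved that if the underlying problems have completion algorithms and are naturally diverse with respect to $\dist$, then the diversity problem can be solved with an overhead that depends only on $r$ and on the maximum size of a solution.
We give a short proof of their theorem, with the same hypotheses and within the same time bound.
Instead of building the $r$ solutions together, we compute a bounded list of solutions for each problem, using Monien's search tree for representative families, and we try all combinations.
Correctness follows from one exchange argument.
The lists do not depend on $\dist$, and the algorithm is not told the size of the solutions.
When a bound on this size is given, completion can be replaced by the search for a solution that avoids a given set.
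This also shortens the application to \textsc{Minimum Steiner Tree}.
\end{abstract}

\section{Introduction}

In a \emph{diversity problem}, one looks for several solutions of a combinatorial problem that differ substantially from each other.
Parameterized algorithms for this task are known for hitting sets~\cite{BJMPR} and for paths and other small subgraphs~\cite{HKKO}.
There are also general methods for graphs of bounded treewidth~\cite{BFJ} or clique-width~\cite{DM}.

Baste, Robin and Voge~\cite{BRV} recently gave a meta-theorem whose parameters are the number $r$ of solutions and their maximum size.
It has two hypotheses.
The first is an algorithm that completes a partial solution.
The second, \emph{natural diversity}, says that diversity does not decrease when part of a solution is traded for elements that none of the $r$ solutions uses.
Their algorithm maintains $r$ partial solutions and a set of processed elements.
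It completes one partial solution and branches on the ways of distributing the new elements among all $r$ of them.
The analysis uses a monotonicity lemma and two arguments by maximal counterexample, each with several cases.

Two other frameworks are close to this one.
Both use an oracle that finds a solution of prescribed size avoiding a given set.
For measures based on the Hamming distance, Kumabe~\cite{Kumabe} uses the sunflower lemma to reduce the solution space to a bounded subfamily, which is then searched exhaustively.
Ashok, Chatterjee, Nandi, Saurabh and Tiwari~\cite{ACNST} treat a class of measures that they call consistently diverse, with $r(2kr)^{kr}$ oracle calls for solutions of size at most $k$.
They also branch on $r$ partial solutions: a greedy phase tries to complete all of them, and a failure yields a hitting set on which to branch.
Their running time has a better dependence on $r$ than ours.
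However, their sizes are part of the input and their condition on the measure is a different one, so their theorem does not directly give that of~\cite{BRV}.

\paragraph{Our results.}
We prove the theorem of~\cite{BRV}, under its original hypotheses, without any branching on tuples of partial solutions.
For each of the $r$ problems we build a list: find a solution, forbid one of its elements in every possible way, and repeat.
Any tuple of solutions can be moved into these lists, one coordinate at a time, with no loss of diversity.
It is therefore enough to try the tuples formed from the lists.

The recursion thus handles a single set of forbidden elements and never looks at the distance.
It has no invariant relating $r$ partial solutions and no greedy phase, and its correctness proof is one paragraph without cases.
Let $\kmax$ and $\ksum$ be the maximum and the sum of the largest solution sizes of the $r$ problems.
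The algorithm makes at most $2r^2(2\kmax+2)^{\ksum+1}$ completion calls and $(\kmax+1)^{r\ksum}$ distance evaluations.
The bound in~\cite{BRV} allows $O(2^{r\kmax\ksum})$ of each.

The ingredients have clear precedents.
The search tree is Monien's construction of representative families~\cite{Monien}, run with an oracle in place of an explicit family; such trees are also used in sensitivity oracles~\cite{Bilo}.
The plan of shrinking the solution space and replacing one coordinate at a time appears in~\cite[Lemma~2.1]{Kumabe}.
Our contribution is to observe that natural diversity suffices for Monien's lists to preserve the optimum, and to give a stopping rule that does not need to know the solution sizes.

Section~\ref{sec:prelim} contains the definitions and Section~\ref{sec:algo} the proof.
Section~\ref{sec:ex} revisits the two applications of~\cite{BRV}, and Section~\ref{sec:conclusion} concludes.

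\section{Preliminaries}
\label{sec:prelim}

We use the setting of~\cite{BRV}.
Throughout, $r\geq 1$ is an integer and $[1,r]=\{1,\ldots,r\}$.

\paragraph{Properties and distance functions.}
Let $\cE$ be a set, whose elements can be copied and compared in constant time, and let $\cU=2^{\cE}$.
A \emph{property} $\Pi$ with input space $\cI$ is a predicate on $\cI\times\cU$ that can be tested in polynomial time.
When it holds for $(I,S)$, we write $(I,S)\vdash\Pi$ and call $S$ a \emph{solution} for $I$.
An \emph{$r$-distance function} is a polynomial-time computable map $\dist:\cU^r\to\mathbb{N}$.

\paragraph{Diversity problems.}
Let $\Pi_1,\ldots,\Pi_r$ be properties with input spaces $\cI_1,\ldots,\cI_r$.
Once an input $I_i\in\cI_i$ is fixed, we write $\cF_i=\{S\in\cU : (I_i,S)\vdash\Pi_i\}$.
Given a threshold $d$, a tuple $(S_1,\ldots,S_r)$ is \emph{good} if it lies in $\cF_1\times\cdots\times\cF_r$ and $\dist(S_1,\ldots,S_r)\geq d$.

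\probl{$\dist$-Diverse-$(\Pi_1,\ldots,\Pi_r)$}
{$I=(I_1,\ldots,I_r)\in\cI_1\times\cdots\times\cI_r$ and $d\in\mathbb{N}$.}
{A good tuple, or \No{} if there is none.}

The solutions are accessed through algorithms for the following problem.

\probl{$\Pi_i$-completion}
{$I_i\in\cI_i$ and sets $A\subseteq B\subseteq\cE$.}
{A set $T\subseteq\cE\setminus B$ with $A\cup T\in\cF_i$, or \No{} if there is none.}

A set is returned exactly when some $S\in\cF_i$ satisfies $S\cap B=A$.
For $A=\emptyset$, the returned set is itself a solution, and it is disjoint from $B$.

\paragraph{Natural diversity.}
The next condition links a property to a distance function.

\begin{definition}[\cite{BRV}]
\label{def:natdiv}
The pair $(\Pi,\dist)$ is \emph{naturally diverse} if the following holds for every input $I$ of $\Pi$, every $i\in[1,r]$ and all $S_1,\ldots,S_r,X,Y\in\cU$.
If $X\subseteq S_i$, if $Y$ is disjoint from $S_1\cup\cdots\cup S_r$, and if both $S_i$ and $(S_i\setminus X)\cup Y$ are solutions for $I$, then replacing $S_i$ by $(S_i\setminus X)\cup Y$ does not decrease $\dist(S_1,\ldots,S_r)$.
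\end{definition}

We use it only in the following form.

\begin{lemma}
\label{lem:exchange}
Let $(\Pi_i,\dist)$ be naturally diverse and let $(S_1,\ldots,S_r)$ be good.
If $T\in\cF_i$ is disjoint from $(S_1\cup\cdots\cup S_r)\setminus S_i$, then the tuple stays good when $S_i$ is replaced by $T$.
\end{lemma}

\begin{proof}
Apply Definition~\ref{def:natdiv} with $X=S_i\setminus T$ and $Y=T\setminus S_i$.
The set $Y$ meets no $S_j$, and $(S_i\setminus X)\cup Y=T$.
\end{proof}

\section{General algorithm}
\label{sec:algo}

The result to be proved is Theorem~3.1 of~\cite{BRV}.
A maximum over an empty family is taken to be $0$.

\begin{theorem}
\label{th:main}
Let $\dist$ be an $r$-distance function and let $\Pi_1,\ldots,\Pi_r$ be properties.
Suppose that, for each $i\in[1,r]$,
\begin{itemize}
\item an algorithm $\cA_i$ solves \textsc{$\Pi_i$-completion} on $(I_i,A,B)$ in time $f_i(|I_i|,|A|,|B|)$, and
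\item $(\Pi_i,\dist)$ is naturally diverse.
\end{itemize}
Then \textsc{$\dist$-Diverse-$(\Pi_1,\ldots,\Pi_r)$} can be solved on every input $(I,d)$ in time
\[
O\Big(\big(r\cdot\gamma(I,\kmax)+\delta(r,\kmax)+F+2^{r\kmax}(r+\kmax)^{O(1)}\big)\cdot 2^{r\kmax\ksum}\Big),
\]
where
\begin{itemize}
\item $k_i=\max_{S\in\cF_i}|S|$, $\ksum=k_1+\cdots+k_r$ and $\kmax=\max_i k_i$;
\item $F$ is the maximum of $f_i(|I_i|,|A|,|B|)$ over all $i$ and all $A\subseteq B$;
\item $\gamma(I,q)$ is the worst-case time to test $S\in\cF_i$, over all $i$ and all $S$ with $|S|\leq q$;
\item $\delta(r,q)$ is the worst-case time to evaluate $\dist$ on $r$ sets of size at most $q$.
\end{itemize}
\end{theorem}

We first explain the idea.
By Lemma~\ref{lem:exchange}, the set $S_i$ of a good tuple can be replaced by any solution that avoids $W=(S_1\cup\cdots\cup S_r)\setminus S_i$.
We do not know $W$, but it has at most $\ksum$ elements.
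Any solution $T\in\cF_i$ either avoids $W$ or contains an element of $W$, which we can guess and forbid.
After at most $\ksum$ correct guesses, we obtain a solution that avoids $W$.

Since $\ksum$ is not part of the input, we need a substitute for the test $|Z|\leq\ksum$ on the set $Z$ of forbidden elements.
Call a finite set $Z\subseteq\cE$ \emph{small} if
\[
|Z|\;\leq\;\sum_{j=1}^{r}\,\max_{S\in\cF_j}|S\cap Z|.
\]
This notion has three immediate properties.
\begin{enumerate}
\item[(a)] A small set has at most $\ksum$ elements, because the $j$th term is at most $k_j$.
\item[(b)] If $S_j\in\cF_j$ for all $j$, then every $Z\subseteq S_1\cup\cdots\cup S_r$ is small, because $|Z|\leq\sum_j|S_j\cap Z|$.
\item[(c)] Smallness can be tested with $r2^{|Z|}$ completion calls, because the $j$th term is the largest size of a set $A\subseteq Z$ with $\cA_j(I_j,A,Z)\neq\No$.
\end{enumerate}

\begin{algorithm}[H]
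\caption{\textsc{$\dist$-Diverse-$(\Pi_1,\ldots,\Pi_r)$}}
\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Collect}{$i,Z$}
  \If{$Z$ is small and $\cA_i(I_i,\emptyset,Z)$ returns a set $T$}
    \State append $T$ to $\cR_i$
    \State \textbf{for} each $x\in T$ \textbf{do} \textsc{Collect}$(i,Z\cup\{x\})$
  \EndIf
\EndProcedure
\Statex
\State \textbf{for} each $i\in[1,r]$ \textbf{do} start an empty list $\cR_i$ and run \textsc{Collect}$(i,\emptyset)$
\State \textbf{return} a tuple of $\cR_1\times\cdots\times\cR_r$ with $\dist\geq d$, or \No{} if there is none
\end{algorithmic}
\end{algorithm}

As $T$ is disjoint from $Z$, the call \textsc{Collect}$(i,Z)$ has depth $|Z|$ in the recursion.
By (a), a call of depth $\ksum+1$ makes no recursive call, so the algorithm terminates.
Lemma~\ref{lem:correct} shows that it is correct, and Lemma~\ref{lem:time} counts its operations.

\begin{lemma}[Correctness of Algorithm~\ref{alg:main}]
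\label{lem:correct}
Under the hypotheses of Theorem~\ref{th:main}, Algorithm~\ref{alg:main} returns a good tuple if there is one, and \No{} otherwise.
\end{lemma}

\begin{proof}
Every member of $\cR_i$ lies in $\cF_i$, so a returned tuple is good.
Conversely, let $(S_1,\ldots,S_r)$ be good, fix $i$, and let $W=(S_1\cup\cdots\cup S_r)\setminus S_i$.
Among the calls \textsc{Collect}$(i,Z)$ with $Z\subseteq W$, which include the initial call, take a deepest one.
The set $Z$ is small by (b), and the solution $S_i$ avoids $Z$, so this call appends some set $T$ to $\cR_i$.
An element $x\in T\cap W$ would give a deeper call with $Z\cup\{x\}\subseteq W$.
Hence $T\cap W=\emptyset$, and by Lemma~\ref{lem:exchange} the tuple stays good when $S_i$ is replaced by $T$.
Applying this to the current tuple for $i=1,\ldots,r$ in turn gives a good tuple in $\cR_1\times\cdots\times\cR_r$.
\end{proof}

\begin{lemma}
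\label{lem:time}
Algorithm~\ref{alg:main} makes at most $M=(\kmax+1)^{r\ksum}$ evaluations of $\dist$ and at most $N=2r^2(2\kmax+2)^{\ksum+1}$ completion calls.
Its other operations take time $O\big((M+N)(r+\kmax)^{O(1)}\big)$.
\end{lemma}

\begin{proof}
Each of the $r$ recursion trees has at most $1+\kmax+\cdots+\kmax^h\leq(\kmax+1)^h$ calls of depth at most $h$.
Only calls of depth at most $\ksum$ append a set, so $|\cR_i|\leq(\kmax+1)^{\ksum}$, which gives $M$.
There are at most $r(\kmax+1)^{\ksum+1}$ calls to \textsc{Collect} in total.
By (c), each makes at most $r2^{\ksum+1}+1\leq 2r\cdot2^{\ksum+1}$ completion calls, which gives $N$.
The last assertion holds because every set of elements that is handled has size at most $r\kmax+1$.
\end{proof}

It remains to compare these counts with the stated bound.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We first dispose of the degenerate case $\ksum=0$, in time $O(r\cdot\gamma(I,\kmax)+\delta(r,\kmax)+F+r)$.
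Test whether $\emptyset\in\cF_i$ for every $i$.
If so, Lemma~\ref{lem:exchange} turns any good tuple into $(\emptyset,\ldots,\emptyset)$, and it suffices to check this tuple.
If not, take $i$ with $\emptyset\notin\cF_i$ and call $\cA_i(I_i,\emptyset,\emptyset)$.
Either $\cF_i$ is empty and we answer \No, or we learn that $\ksum\geq1$.

Now run Algorithm~\ref{alg:main}, which is correct by Lemma~\ref{lem:correct}.
An evaluation of $\dist$ costs at most $\delta(r,\kmax)$ and a completion call costs at most $F$.
By Lemma~\ref{lem:time}, it is enough to show that $M$ and $N$ are $O(2^{t\ksum})$, where $t=r\kmax$.
For $M$, use $\kmax+1\leq2^{\kmax}$.
For $N$, the inequalities $\ksum\geq\kmax\geq1$ give
\[
N\;\leq\;2r^2(4\kmax)^{2\ksum}\;\leq\;2\,(16t^2)^{\ksum}.
\]
If $t\geq11$, then $16t^2\leq2^t$.
Otherwise $\ksum\leq t\leq10$, and $N$ is bounded by an absolute constant.
\end{proof}

\paragraph{Discussion.}
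The lists $\cR_i$ are computed without reference to $\dist$ or $d$.
The same lists therefore serve every threshold and every distance function for which the $r$ pairs are naturally diverse.

Small sets are needed only because the theorem does not give the numbers $k_i$ to the algorithm.
The branching of~\cite{BRV}, as printed, also needs an additional rule to reach its depth bound $\ksum$.
Take a no-instance with $r=2$ in which $\cF_1$ and $\cF_2$ both consist of $n$ singletons.
That branching may repeatedly complete the first partial solution and give the new element only to the second.
It then reaches depth $n$, although $\ksum=2$.

\section{Application examples}
\label{sec:ex}

In applications, a bound on the solution size is usually available.
The algorithm then never has to extend a nonempty partial solution.

\begin{corollary}
\label{cor:known}
Suppose that each $(\Pi_i,\dist)$ is naturally diverse and that an integer $q\geq\ksum$ is given.
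Then \textsc{$\dist$-Diverse-$(\Pi_1,\ldots,\Pi_r)$} can be solved with at most $r(\kmax+1)^q$ completion calls, all with $A=\emptyset$, at most $(\kmax+1)^{rq}$ evaluations of $\dist$, and $O\big((\kmax+1)^{rq}(r+q)^{O(1)}\big)$ further steps.
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:main} with ``small'' meaning $|Z|\leq q$.
Property (b) still holds, so the proof of Lemma~\ref{lem:correct} is unchanged.
Each tree has depth at most $q+1$.
Only its calls of depth at most $q$, of which there are at most $(\kmax+1)^q$, invoke $\cA_i$ or append a set, and each does so at most once.
\end{proof}

We apply this to the two properties studied in~\cite{BRV}.
By~\cite[Section~4]{BRV}, both are naturally diverse with respect to pairwise disjointness and to the sum and the minimum of the Hamming distances, among other measures.
Below, $G$ is a graph on $n$ vertices and $k$ is the size of an optimal solution.

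\paragraph{Minimum Vertex Cover.}
The solutions of $\Pi_{mvc}$ are the minimum vertex covers of $G$.
No vertex cover avoids a set $Z$ that contains both ends of an edge.
For any other $Z$, a minimum vertex cover avoiding $Z$ consists of the neighborhood $N_G(Z)$ and a vertex cover of $G-(Z\cup N_G(Z))$ of size $k-|N_G(Z)|$.
The usual search tree~\cite[Chapter~3]{Cygan} computes $k$, and finds such a cover if there is one, in time $2^kn^{O(1)}$.

\paragraph{Minimum Steiner Tree.}
Let $K$ be a set of at least two terminals in one component of $G$.
The solutions of $\Pi_{mst}$ are the smallest edge sets that form a connected subgraph containing $K$.
One of them can be found in time $3^{|K|}n^{O(1)}$~\cite{DW}, and $|K|\leq k+1$.
To find a solution avoiding $Z$, run the same algorithm on $G-Z$ and accept its output if it has $k$ edges.
The analysis of edge contractions, which~\cite{BRV} uses to handle $A\neq\emptyset$, is no longer required.

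\begin{theorem}
Let $r\geq2$, let $\Pi$ be $\Pi_{mvc}$ or $\Pi_{mst}$, and suppose that $(\Pi,\dist)$ is naturally diverse.
On $r$ copies of an instance as above, \textsc{$\dist$-Diverse-$(\Pi,\ldots,\Pi)$} can be solved in time $(k+1)^{r^2k}(n+r)^{O(1)}$.
\end{theorem}

\begin{proof}
Compute $k$ and apply Corollary~\ref{cor:known} with $q=rk$.
Each completion call costs $3^kn^{O(1)}$, and $3^k(k+1)^{rk}\leq(k+1)^{r^2k}$ for $r\geq2$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under natural diversity, a solution in a tuple may be replaced by any solution that avoids a certain set of at most $\ksum$ elements.
Representative families provide such replacements, and the meta-theorem of~\cite{BRV} follows by enumeration.
Completion of nonempty partial solutions is used only to stop the search when the solution sizes are unknown.
We have aimed at a short argument and have not tried to minimize the number of distance evaluations.

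\end{document}
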